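\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\mM}{\mathcal M}
\newcommand{\mX}{\mathcal X}
\newcommand{\mK}{\mathcal K}
\newcommand{\mF}{\mathcal F}
\newcommand{\mE}{\mathbb E}
\newcommand{\mR}{\mathbb R}
\newcommand{\T}{\mathrm T}
\newcommand{\wt}{\widetilde}
\newcommand{\tb}{\widetilde b}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\title{A Direct Proof of the Convergence Rate of Online Covariance Estimators
for Averaged Riemannian Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Guan2026} showed that overlapping and non-overlapping online batch-means
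estimators recover the limiting covariance of averaged Riemannian stochastic
gradient descent (RSGD) at the rate of their Euclidean counterparts. We give a
short, self-contained proof of their theorem, with the same assumptions,
estimators, and rate. We write all points and tangent vectors in one chart. There,
the sum of the running average and a transported batch deviation is almost
conserved by the online update, and one summation by parts identifies each batch
with a sum of independent vectors. The resulting error bound is uniform over the
batches, so the theorem follows from a single comparison. The proof needs no
auxiliary linear recursion, no estimates for matrix products, and no chain of
intermediate estimators.
\end{abstract}

\section{Introduction}\label{sec:1}

Let $\mM$ be a Riemannian manifold, and let $x_\star$ be a local solution of
\begin{equation*}
\min_{x\in\mM}F(x):=\mE_{\xi\sim\mathcal D}[f(x,\xi)].
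\end{equation*}
When $\mM=\mR^d$, averaged stochastic gradient descent with step sizes
$\gamma n^{-\alpha}$, $\alpha\in(1/2,1)$, is asymptotically normal
\citep{Polyak1992}. Its limiting covariance is $\Sigma=A^{-1}SA^{-1}$, where $A$
is the Hessian and $S$ is the gradient covariance at $x_\star$. The online
batch-means estimators of \citet{Zhu2023} recover $\Sigma$ from the iterates
alone, with expected error $O(n^{-(1-\alpha)/4})$.

On a manifold, steps and averages are computed with a retraction
\citep{Bonnabel2013}, and the average remains asymptotically normal
\citep{Tripuraneni2018}. \citet{Guan2026} constructed overlapping (OL) and
non-overlapping (NOL) batch-means estimators for this setting and proved that they
satisfy the same error bound. Their proof passes through six intermediate
covariance estimators and uses twenty-six auxiliary statements. Three comparisons
remove the geometry. Three more replace the iterates by a linear recursion, replace
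that recursion by its noise, and remove the centering. This suggests a question:
\par\medskip
\textit{Can the estimator that the algorithm computes be compared directly with
batch means of independent vectors?}
\par\medskip

\noindent\textbf{Main contributions.}
We show that it can, and obtain the full theorem (Theorem~\ref{thm:main}) from four
elementary lemmas, all proved here. Three observations account for the
simplification.

First, in a fixed chart a tangent vector can be added to its base point. The online
update moves the average and a batch deviation by opposite amounts, up to
second-order terms, so their sum is almost constant (Lemma~\ref{lem:transport}).
We therefore never track the exact deviations that the update approximates. We also
need neither a change-of-base-point expansion nor a second-order comparison of
vector transport with parallel transport.

Second, moment bounds for the iterates are among the hypotheses of the theorem, and
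they suffice to sum the RSGD recursion itself by parts (Lemma~\ref{lem:window}).
The auxiliary linear recursion disappears, along with its moment bounds, its
coupling to the iterates, and all estimates of the products
$\prod_k(I-\gamma_kA)$. The only property of $A$ that we use is invertibility.

Third, the error over a window of iterates can be bounded in terms of its length
and its \emph{last} index. One estimate then serves both the batch means and the
overall average, and one error bound holds for all batches. No weighted power sums
over the blocks have to be evaluated.

\subsection{Related work}\label{sec:1.1}

\noindent\textbf{Inference for stochastic approximation.}
The analysis of batch means through an auxiliary linear recursion is due to
\citet{Chen2020} and \citet{Zhu2023}, and \citet{Jiang2025} adapted it to nonsmooth
problems. Solving the nonlinear recursion for the Hessian term and summing by parts
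is the method of \citet{Bach2011} for the overall average. We apply it to arbitrary
windows, as \citet{Guan2026} do for their linear recursion. Approximating batch
sums by sums of independent increments is classical in simulation output analysis
\citep{Damerdji1994}, and \citet{Samsonov2025} relate batch means of the iterates
to batch means of the noise in linear stochastic approximation. Faster rates for
modified Euclidean estimators are reported by \citet{Ni2026} and \citet{Wei2026}.

\vskip4pt
\noindent\textbf{Riemannian optimization.}
\citet{Tripuraneni2018} analyze averaged RSGD by mapping the iterates to
$\T_{x_\star}\mM$. Our treatment of the retraction average, by convexity and a
one-step Taylor expansion, comes from their work and from \citet{Guan2026}.
\citet{Chang2026} use a fixed chart for self-normalized inference, which avoids
estimating $\Sigma$. The only earlier proof of Theorem~\ref{thm:main} known to us
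is that of \citet{Guan2026}. The Taylor estimates in our Appendix~\ref{app:A} are
coordinate versions of some of theirs. We also keep one essential idea of their
proof: a second-order retraction distorts lengths only quadratically, so products
of successive vector transports stay bounded.

\subsection{Paper organization}\label{sec:1.2}

Section~\ref{sec:2} gives the setting and the assumptions. Section~\ref{sec:3}
defines the estimators, states the theorem, and explains the argument.
Section~\ref{sec:4} concludes. The complete proof is in
Appendices~\ref{app:A}--\ref{app:C}.

\subsection{Notation}\label{sec:1.3}

The symbols $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_{\mathrm F}$ denote the
Euclidean, operator, and Frobenius norms, and $\|Y\|_{L^p}:=(\mE|Y|^p)^{1/p}$. In
an inner product space, $u^{\otimes2}$ is the operator
$w\mapsto\langle u,w\rangle u$. Constants $C$ are deterministic. They may depend on
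the problem and on the parameters $\gamma,\alpha,c,\beta$ below, but not on time
indices or on the points and vectors under consideration. We write $a\lesssim b$
for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. A term $O(a)$ has norm
at most $Ca$, almost surely if it is random. A term $O_{L^p}(a)$ has $L^p$ norm at
most $Ca$.

\section{Problem formulation and preliminaries}\label{sec:2}

\subsection{Riemannian geometry}\label{sec:2.1}

See \citet{Boumal2023} for background. The manifold $\mM$ is smooth, connected, and
of dimension $d$. Its tangent space $\T_x\mM$ has inner product
$\langle\cdot,\cdot\rangle_x$ and norm $\|\cdot\|_x$, and $D/\mathrm dt$ is the
Levi--Civita covariant derivative along a curve. A retraction is a continuously
differentiable map $R:\T\mM\to\mM$ with $R_x(0)=x$ and $DR_x(0)=I$. It is second
order at $x$ if every curve $t\mapsto R_x(tv)$ has zero covariant acceleration at
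$t=0$. Given $v=R_x^{-1}(y)$, two linear maps carry $\T_x\mM$ to $\T_y\mM$. One is
the vector transport $\Lambda_x^y:=DR_x(v)$. The other is the parallel transport
$\Gamma_x^y$ along $t\mapsto R_x(tv)$, $t\in[0,1]$, which is an isometry.

\subsection{Averaged RSGD and assumptions}\label{sec:2.2}

Let $\xi_1,\xi_2,\ldots$ be independent samples from $\mathcal D$, and let
$\mF_n:=\sigma(\xi_1,\ldots,\xi_n)$. From an initial point $\wt x_0=x_0$, the RSGD
iterates and their averages are
\begin{equation}\label{eq:rsgd}
x_n=R_{x_{n-1}}\bigl(-\gamma_n\grad f(x_{n-1},\xi_n)\bigr),\qquad
\wt x_n=R_{\wt x_{n-1}}(u_n),\qquad u_n:=\frac1nR_{\wt x_{n-1}}^{-1}(x_n).
\end{equation}
The following four assumptions are those of \citet[Section~2.2]{Guan2026}.

\begin{assumption}[Manifold and retraction]\label{ass:geometry}
A compact connected set $\mX\subseteq\mM$ contains $x_\star$ and, almost surely,
every $x_n$, $n\ge0$. It has the following properties.
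\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For some $\rho>0$ and every $x\in\mX$, the map $R_x$ is a diffeomorphism from
$\{v:\|v\|_x<\rho\}$ onto a set containing $\mX$. Its inverse is denoted by
$R_x^{-1}$.
\item $R_x(tR_x^{-1}(y))\in\mX$ for all $x,y\in\mX$ and $t\in[0,1]$.
\item For $x,y\in\mX$ and unit $\eta\in\T_x\mM$, the function
$t\mapsto\frac12\|R_y^{-1}(R_x(t\eta))\|_y^2$ is strongly convex on each interval
where $R_x(t\eta)$ stays in $\mX$.
\item $R$ is second order at all points of $\mX$.
\item $R$ is $C^3$ on a neighborhood of
$\mK:=\{(x,R_x^{-1}(y)):x,y\in\mX\}$ in $\T\mM$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Objective function]\label{ass:objective}
The function $F$ is $C^2$ near $\mX$, $\grad F(x_\star)=0$, and
$A:=\Hess F(x_\star)$ is positive definite. For some $L_H$ and all $x\in\mX$,
\begin{equation*}
\|(\Gamma_{x_\star}^x)^{-1}\circ\Hess F(x)\circ\Gamma_{x_\star}^x-A\|
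\le L_H\|R_{x_\star}^{-1}(x)\|_{x_\star}.
\end{equation*}
\end{assumption}

\begin{assumption}[Gradient noise]\label{ass:noise}
For some $\tau,L_g$ and all $x\in\mX$,
\begin{gather*}
\mE\grad f(x,\xi)=\grad F(x),\qquad \mE\|\grad f(x,\xi)\|_x^4\le\tau^4,\\
\mE\|(\Gamma_{x_\star}^x)^{-1}\grad f(x,\xi)-\grad f(x_\star,\xi)\|_{x_\star}^2
\le L_g^2\|R_{x_\star}^{-1}(x)\|_{x_\star}^2.
\end{gather*}
The operator $S:=\mE[\grad f(x_\star,\xi)^{\otimes2}]$ is positive definite.
\end{assumption}

The stochastic gradient is, as usual, jointly measurable in $(x,\xi)$. Since
$\xi_n$ is independent of $\mF_{n-1}$, Assumption~\ref{ass:noise} is equivalent to
its conditional form in \citet{Guan2026}, and it applies at $x=x_{n-1}$ given
$\mF_{n-1}$.

\begin{assumption}[Moment bounds]\label{ass:moments}
$\mE\|R_{x_\star}^{-1}(x_n)\|_{x_\star}^{p}=O(\gamma_n^{p/2})$ for $p=2$ and $p=4$.
\end{assumption}

\section{Online covariance estimation on Riemannian manifolds}\label{sec:3}

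\subsection{Online batch-means covariance estimators}\label{sec:3.1}

The retraction average $c_{s:k}$ of the window $x_s,\ldots,x_k$ is defined by
\begin{equation}\label{eq:window}
c_{s:s}:=x_s,\qquad
c_{s:k}:=R_{c_{s:k-1}}\Bigl(\frac1{k-s+1}R_{c_{s:k-1}}^{-1}(x_k)\Bigr),\quad k>s.
\end{equation}
It lies in $\mX$ by Assumption~\ref{ass:geometry}(a) and~(b). Since $\wt x_1=x_1$,
we have $\wt x_n=c_{1:n}$ for $n\ge1$.

Given integers $1=a_1<a_2<\cdots$, let $m_j:=\max\{m:a_m\le j\}$. The batch ending
at $j$ starts at $t_j:=a_{m_j}$. Its length is $\ell_j:=j-t_j+1$ and its mean is
$c_j:=c_{t_j:j}$. Its deviation from the overall average is computed at time $j$
and is then shifted and transported at each later step:
\begin{equation}\label{eq:update}
\tb_{j,j}:=R_{\wt x_j}^{-1}(c_j),\qquad
\tb_{j,k}:=\Lambda_{\wt x_{k-1}}^{\wt x_k}\bigl(\tb_{j,k-1}-u_k\bigr),\quad k>j.
\end{equation}
The estimators of \citet{Guan2026} are the following operators on
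$\T_{\wt x_n}\mM$:
\begin{equation}\label{eq:estimator}
\wt\Sigma_n:=\frac1{v_n}\sum_{j\in E_n}\ell_j^2\,\tb_{j,n}^{\otimes2},\qquad
v_n:=\sum_{j\in E_n}\ell_j.
\end{equation}
The OL estimator uses $E_n=\{1,\ldots,n\}$. The NOL estimator uses
$E_n=\{a_{m+1}-1:m\ge1,\ a_{m+1}\le n\}\cup\{n\}$.

\subsection{Convergence rates}\label{sec:3.2}

\begin{theorem}[\citealp{Guan2026}]\label{thm:main}
Let $\gamma_n=\gamma n^{-\alpha}$ with $\gamma>0$ and $\alpha\in(1/2,1)$, and
suppose that Assumptions~\ref{ass:geometry}--\ref{ass:moments} hold. Take $a_1=1$
and $a_m=\lfloor cm^\beta\rfloor$ for $m\ge2$, with $c\ge1$ and
$\beta>1/(1-\alpha)$. Then both the OL and the NOL estimator satisfy, with
$\Sigma:=A^{-1}SA^{-1}$ and for all $n\ge1$,
\begin{equation*}
\mE\bigl\|(\Gamma_{x_\star}^{\wt x_n})^{-1}\circ\wt\Sigma_n\circ
\Gamma_{x_\star}^{\wt x_n}-\Sigma\bigr\|
\lesssim n^{-1/(2\beta)}+n^{(\alpha-1)/2+1/(2\beta)}.
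\end{equation*}
In particular, $\beta=2/(1-\alpha)$ gives the rate $n^{-(1-\alpha)/4}$.
\end{theorem}

\subsection{Proof strategy}\label{sec:3.3}

The vectors $Z_k:=-A^{-1}\grad f(x_\star,\xi_k)$ are independent and identically
distributed, with mean zero, covariance $\Sigma$, and a finite fourth moment. In
the chart $R_{x_\star}^{-1}$, Lemmas~\ref{lem:window} and~\ref{lem:transport} give
\begin{equation*}
\ell_jc_j=\sum_{k=t_j}^jZ_k+O_{L^2}(j^{\alpha/2}+\ell_jj^{-\alpha}),\qquad
(\Gamma_{x_\star}^{\wt x_n})^{-1}\tb_{j,n}=c_j-\wt x_n+O_{L^2}(j^{-\alpha}),
\end{equation*}
as well as $\wt x_n=O_{L^2}(n^{-1/2})$. Up to time $n$, batches have length $O(L)$
with $L=n^{1-1/\beta}$. Hence every vector
$\ell_j(\Gamma_{x_\star}^{\wt x_n})^{-1}\tb_{j,n}$ is a sum of independent terms,
of size $O_{L^2}(\sqrt L)$, plus an error $O_{L^2}(n^{\alpha/2}+L/\sqrt n)$. The
ratio of these two bounds is exactly the rate in Theorem~\ref{thm:main}. It remains
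to average over $O(n/L)$ independent blocks, which contributes $O(\sqrt{L/n})$.

\section{Conclusion and future directions}\label{sec:4}

The theorem of \citet{Guan2026} follows from one approximation of each batch by
independent noise. The proof uses the batch schedule only through the bounds
$\ell_j\lesssim j^{1-1/\beta}$ and $m_n\lesssim n^{1/\beta}$, so it covers any
schedule that satisfies them. We have not tried to improve the rate. Its second
term comes from applying Cauchy--Schwarz to the product of a noise sum and the
boundary terms in \eqref{eq:abel}. A finer estimate of that product is a natural
route toward a Riemannian version of the Euclidean rate $n^{-(1-\alpha)/3}$
reported by \citet{Ni2026}.

\section*{Disclosure of AI usage}

This paper, including its proofs, was written by an AI system.

\appendix
\numberwithin{equation}{section}

\section{Manifold lemmas}\label{app:A}

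The hypotheses of Theorem~\ref{thm:main} are in force throughout the appendices.
Identify $\T_{x_\star}\mM$ with $\mR^d$ by an orthonormal basis. By
Assumption~\ref{ass:geometry}(a) and~(e), $R_{x_\star}^{-1}$ is a $C^3$ chart on a
neighborhood of $\mX$. \emph{From now on, points and tangent vectors are written in
this chart.} Thus $x_\star=0$ and $|x|=\|R_{x_\star}^{-1}(x)\|_{x_\star}$. The
retraction curve from $x_\star$ to $x\in\mX$ is the segment $t\mapsto tx$, which
lies in $\mX$ by Assumption~\ref{ass:geometry}(b). Objects on $\T_{x_\star}\mM$ are
unchanged, because $DR_{x_\star}(0)=I$.

Along a curve $\sigma$, the covariant derivative is
$DV/\mathrm dt=\dot V+\Omega_\sigma[\dot\sigma,V]$, where $\Omega_x$ is the
symmetric bilinear map given by the Christoffel symbols. By continuity and
compactness, $\Omega_x$ is bounded and $\|v\|_x\asymp|v|$, uniformly in $x\in\mX$.

\begin{lemma}\label{lem:retraction}
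For all $x,y\in\mX$:
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=0pt]
\item $|R_x^{-1}(y)|\lesssim|y-x|$;
\item $y=x+v+O(|v|^2)$ for every $v$ such that $R_x(v)=y$;
\item if $v=R_x^{-1}(y)$, then $\Lambda_x^y=I+O(|v|)$, and
$\|\Lambda_x^yw\|_y\le(1+C|v|^2)\|w\|_x$ for all $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near any pair in $\mX\times\mX$, the implicit function theorem solves $R_x(v)=y$ by
a $C^1$ function $v(x,y)$ with $\|v\|_x<\rho$. By injectivity, this solution is
$R_x^{-1}(y)$ when $x,y\in\mX$. Hence $(x,y)\mapsto R_x^{-1}(y)$ is locally
Lipschitz, and therefore Lipschitz, on the compact set $\mX\times\mX$. It vanishes
on the diagonal, which proves (i). Its continuity also shows that $\mK$ is compact.

If $(x,v)\in\mK$, then $(x,tv)\in\mK$ for $t\in[0,1]$ by
Assumption~\ref{ass:geometry}(a) and~(b). In the chart, $R$ is $C^2$ near $\mK$, so
$D^2R_x(v)$ is bounded on $\mK$. Taylor's formula along $t\mapsto tv$ now gives the
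first part of (iii), and gives (ii) when $\|v\|_x<\rho$. When $\|v\|_x\ge\rho$,
boundedness of $\mX$ gives $|y-x-v|\lesssim1+|v|\lesssim|v|^2$.

For the second part of (iii), let $\|w\|_x=1$ and
$h(t):=\|DR_x(tv)w\|_{R_x(tv)}^2$. Since $R$ is $C^3$ near $\mK$ and the metric is
smooth, the intrinsically defined function $(x,v,w)\mapsto\|DR_x(v)w\|_{R_x(v)}^2$
is $C^2$ there. By compactness, $|h''|\lesssim|v|^2$ on $[0,1]$. Moreover $h(0)=1$
and, by metric compatibility,
\begin{equation*}
h'(0)=2\langle w,H[v,w]\rangle_x,\qquad H:=D^2R_x(0)+\Omega_x.
\end{equation*}
For every $\eta$, the vector $H[\eta,\eta]$ is the initial covariant acceleration
of $t\mapsto R_x(t\eta)$, which is zero by Assumption~\ref{ass:geometry}(d). As $H$
is symmetric and bilinear, $H=0$. Thus $\|\Lambda_x^yw\|_y^2=h(1)\le1+C|v|^2$.
\end{proof}

Write $\Gamma_x:=\Gamma_{x_\star}^x$, $G(x):=\grad F(x)$, and
$g(x,\xi):=\grad f(x,\xi)$.

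\begin{lemma}\label{lem:gradient}
For all $x\in\mX$,
\begin{equation*}
\Gamma_x^{\pm1}=I+O(|x|),\qquad G(x)=Ax+O(|x|^2),\qquad
\|g(x,\xi)-g(0,\xi)\|_{L^2}\lesssim|x|.
\end{equation*}
\end{lemma}

\begin{proof}
A parallel field along $t\mapsto tx$ has constant Riemannian length and solves
$\dot V=-\Omega_{tx}[x,V]$. Hence
$|V(1)-V(0)|\lesssim|x|\,|V(0)|\asymp|x|\,|V(1)|$, which is the first claim.

Assumption~\ref{ass:objective} now gives $\Hess F(x)=A+O(|x|)$. Also $G(x)=O(|x|)$,
since $G$ is $C^1$ near $\mX$ and $G(0)=0$. Therefore
$DG(x)=\Hess F(x)-\Omega_x[\,\cdot\,,G(x)]=A+O(|x|)$. Integrating along the segment
from $0$ to $x$ proves the second claim. The third follows from the first,
Assumption~\ref{ass:noise}, and the identity
\begin{equation*}
g(x,\xi)-g(0,\xi)=\Gamma_x\bigl(\Gamma_x^{-1}g(x,\xi)-g(0,\xi)\bigr)
+(\Gamma_x-I)g(0,\xi).\qedhere
\end{equation*}
\end{proof}

\section{Algorithmic estimates}\label{app:B}

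Recall that $Z_k=-A^{-1}g(0,\xi_k)$. By Assumption~\ref{ass:moments} and
boundedness of $\mX$, both $x_{k-1}$ and $x_k$ are $O_{L^4}(k^{-\alpha/2})$ for all
$k\ge1$.

\begin{lemma}\label{lem:window}
For $1\le s\le j$ and $\ell:=j-s+1$,
\begin{equation*}
c_{s:j}=O_{L^4}(j^{-\alpha/2}),\qquad
\ell c_{s:j}=\sum_{k=s}^jZ_k+O_{L^2}\bigl(j^{\alpha/2}+\ell j^{-\alpha}\bigr).
\end{equation*}
Moreover, $\wt x_n=O_{L^2}(n^{-1/2})$.
\end{lemma}

\begin{proof}
Since $k^{-\alpha}$ is decreasing,
\begin{equation}\label{eq:tail}
\frac1\ell\sum_{k=s}^jk^{-\alpha}\le\frac1j\sum_{k=1}^jk^{-\alpha}
\le\frac{j^{-\alpha}}{1-\alpha}.
\end{equation}

\emph{Averaging.} Let $k>s$ and $r:=k-s+1$. By \eqref{eq:window} and
Assumption~\ref{ass:geometry}(c) with $y=x_\star$,
\begin{equation*}
r|c_{s:k}|^2\le(r-1)|c_{s:k-1}|^2+|x_k|^2.
\end{equation*}
Summing over $k$ gives $|c_{s:j}|^2\le\ell^{-1}\sum_{k=s}^j|x_k|^2$. Taking $L^2$
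norms and using \eqref{eq:tail} proves the first claim.

It follows from Lemma~\ref{lem:retraction}(i) that
$v:=R_{c_{s:k-1}}^{-1}(x_k)=O_{L^4}(k^{-\alpha/2})$. By
Lemma~\ref{lem:retraction}(ii), both $r(c_{s:k}-c_{s:k-1})$ and $x_k-c_{s:k-1}$
equal $v+O(|v|^2)$. Hence $rc_{s:k}-(r-1)c_{s:k-1}=x_k+O_{L^2}(k^{-\alpha})$.
Summing and using \eqref{eq:tail} again,
\begin{equation}\label{eq:arithmetic}
\ell c_{s:j}=\sum_{k=s}^jx_k+O_{L^2}(\ell j^{-\alpha}).
\end{equation}

\emph{Summation by parts.} For $k\ge1$, put $g_k:=g(x_{k-1},\xi_k)$ and
$\epsilon_k:=g_k-g(0,\xi_k)-G(x_{k-1})$. By Assumption~\ref{ass:noise} and
Lemma~\ref{lem:gradient}, $g_k=O_{L^4}(1)$, and the $\epsilon_k$ are martingale
differences with $\mE|\epsilon_k|^2\lesssim\mE|x_{k-1}|^2\lesssim k^{-\alpha}$.
Lemma~\ref{lem:retraction}(ii), applied to the RSGD step, gives
\begin{equation*}
\frac{x_{k-1}-x_k}{\gamma_k}=g_k+O(\gamma_k|g_k|^2)
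=G(x_{k-1})-AZ_k+\epsilon_k+O_{L^2}(k^{-\alpha}).
\end{equation*}
The first equality shows that $x_k-x_{k-1}=O_{L^2}(k^{-\alpha})$. By
Lemma~\ref{lem:gradient}, $G(x_{k-1})=Ax_k+O_{L^2}(k^{-\alpha})$, and so
\begin{equation*}
A(x_k-Z_k)=\frac{x_{k-1}-x_k}{\gamma_k}-\epsilon_k+O_{L^2}(k^{-\alpha}).
\end{equation*}
Summing over the window, we obtain
\begin{equation}\label{eq:abel}
A\sum_{k=s}^j(x_k-Z_k)=\frac{x_{s-1}}{\gamma_s}-\frac{x_j}{\gamma_j}
+\sum_{k=s}^{j-1}\Bigl(\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\Bigr)x_k
-\sum_{k=s}^j\epsilon_k+O_{L^2}(\ell j^{-\alpha}).
\end{equation}
The two boundary terms are $O_{L^2}(j^{\alpha/2})$. So is the first sum on the
right, because its $k$th term is $O_{L^2}(k^{\alpha/2-1})$. By orthogonality, the
martingale sum is $O_{L^2}(j^{(1-\alpha)/2})$, and $1-\alpha<\alpha$. Multiplying
by $A^{-1}$ and using \eqref{eq:arithmetic} proves the second claim.

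Finally, take $s=1$ and $j=n$. Then
$\|n\wt x_n\|_{L^2}\lesssim n^{1/2}+n^{\alpha/2}+n^{1-\alpha}\lesssim n^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:transport}
For $1\le j\le n$, we have
$\Gamma_{\wt x_n}^{-1}\tb_{j,n}=c_j-\wt x_n+O_{L^2}(j^{-\alpha})$.
\end{lemma}

\begin{proof}
For $k>j$, Lemma~\ref{lem:retraction}(i) gives
$|u_k|\lesssim(|x_k|+|\wt x_{k-1}|)/k$. Thus $u_k=O(1/k)$, and
$u_k=O_{L^4}(k^{-1-\alpha/2})$ by Lemma~\ref{lem:window}. Consequently,
\begin{equation*}
Y:=|c_j|+|\wt x_j|+\sum_{k=j+1}^n|u_k|=O_{L^4}(j^{-\alpha/2}).
\end{equation*}
It therefore suffices to show that the error in the lemma is $O(Y^2)$.

Write $b_k:=\tb_{j,k}$ and $\Lambda_k:=\Lambda_{\wt x_{k-1}}^{\wt x_k}$, and note
that $u_k=R_{\wt x_{k-1}}^{-1}(\wt x_k)$. By Lemma~\ref{lem:retraction}(i)
and~(iii), $|b_j|\lesssim Y$ and
\begin{equation*}
\|b_k\|_{\wt x_k}\le(1+Ck^{-2})
\bigl(\|b_{k-1}\|_{\wt x_{k-1}}+\|u_k\|_{\wt x_{k-1}}\bigr),\qquad k>j.
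\end{equation*}
The product $\prod_k(1+Ck^{-2})$ converges, so $|b_k|\lesssim Y$ for $j\le k\le n$.

Now consider the vector $\wt x_k+b_k\in\mR^d$. At $k=j$ it equals $c_j+O(Y^2)$, by
Lemma~\ref{lem:retraction}(ii). By \eqref{eq:update} and
Lemma~\ref{lem:retraction}(ii) and~(iii), its increments are
\begin{equation*}
(\wt x_k+b_k)-(\wt x_{k-1}+b_{k-1})
=(\wt x_k-\wt x_{k-1}-u_k)+(\Lambda_k-I)(b_{k-1}-u_k)=O(Y|u_k|).
\end{equation*}
Summing over $j<k\le n$ gives $b_n=c_j-\wt x_n+O(Y^2)$. Lastly,
$|\wt x_k-\wt x_{k-1}|\lesssim|u_k|$ by Lemma~\ref{lem:retraction}(ii), so
$|\wt x_n|\lesssim Y$. Lemma~\ref{lem:gradient} then gives
$\Gamma_{\wt x_n}^{-1}b_n=b_n+O(Y^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:C}

Fix $n$, and set
\begin{equation*}
L:=n^{1-1/\beta},\qquad \delta:=\sqrt{L/n}+\sqrt{n^\alpha/L}.
\end{equation*}
Then $\delta$ is the claimed rate. The condition $\beta>1/(1-\alpha)$ implies
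$\beta>2$ and $n^\alpha\le L\le n$, so $\delta\le2$.

\paragraph{Counting the batches.}
The blocks $J_m:=\{j\le n:m_j=m\}$, $1\le m\le m_n$, partition $\{1,\ldots,n\}$.
Since $a_m\ge m^\beta/2$ and $a_{m+1}-a_m\lesssim m^{\beta-1}$, we have
\begin{equation*}
m_n\lesssim n^{1/\beta}=n/L,\qquad
\ell_j\lesssim m_j^{\beta-1}\lesssim j^{1-1/\beta}\le L\quad(j\le n).
\end{equation*}
Put $\kappa:=L$ for OL and $\kappa:=1$ for NOL. In both cases,
\begin{equation}\label{eq:count}
\#(E_n\cap J_m)\lesssim\kappa,\qquad v_n\gtrsim\kappa n.
\end{equation}
Indeed, NOL selects the last index of each block, so $v_n=n$. For OL,
$\#J_m=\max_{j\in J_m}\ell_j\lesssim L$, and Cauchy--Schwarz gives
$v_n\ge\frac12\sum_m(\#J_m)^2\ge n^2/(2m_n)\gtrsim Ln$.

\paragraph{Comparison with independent sums.}
Let $T_j:=\ell_j\Gamma_{\wt x_n}^{-1}\tb_{j,n}$ and $M_j:=\sum_{k=t_j}^jZ_k$. Since
$\Gamma_{\wt x_n}$ is an isometry from $\mR^d$ onto $\T_{\wt x_n}\mM$,
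definition~\eqref{eq:estimator} gives
\begin{equation}\label{eq:split}
\Gamma_{\wt x_n}^{-1}\circ\wt\Sigma_n\circ\Gamma_{\wt x_n}-\Sigma
=\frac1{v_n}\sum_{j\in E_n}\bigl(T_j^{\otimes2}-M_j^{\otimes2}\bigr)
+\frac1{v_n}\sum_{j\in E_n}\bigl(M_j^{\otimes2}-\ell_j\Sigma\bigr).
\end{equation}
For every $j\le n$, Lemmas~\ref{lem:window} and~\ref{lem:transport} yield
\begin{equation*}
\|T_j-M_j\|_{L^2}\lesssim j^{\alpha/2}+\ell_j\bigl(j^{-\alpha}+n^{-1/2}\bigr)
\lesssim j^{\alpha/2}+j^{1/2-1/\beta}
\le n^{\alpha/2}+n^{1/2-1/\beta}=\delta\sqrt L.
\end{equation*}
As $\|M_j\|_{L^2}\lesssim\sqrt L$ and $\delta\le2$, it follows that
\begin{equation*}
\mE\|T_j^{\otimes2}-M_j^{\otimes2}\|
\le2\|M_j\|_{L^2}\|T_j-M_j\|_{L^2}+\|T_j-M_j\|_{L^2}^2\lesssim\delta L.
\end{equation*}
By \eqref{eq:count}, $\#E_n/v_n\lesssim m_n/n\lesssim1/L$. The first term on the
right of \eqref{eq:split} therefore has expected norm $O(\delta)$.

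\paragraph{Averaging over the blocks.}
Let $W_m:=\sum_{j\in E_n\cap J_m}(M_j^{\otimes2}-\ell_j\Sigma)$. This matrix has
mean zero and depends only on $(Z_k)_{k\in J_m}$, so $W_1,\ldots,W_{m_n}$ are
independent. In the expansion of $\mE|M_j|^4$, a term vanishes unless its four
indices form two equal pairs. Hence $\mE|M_j|^4\le3\ell_j^2\,\mE|Z_1|^4\lesssim L^2$.
Minkowski's inequality and \eqref{eq:count} give
$\mE\|W_m\|_{\mathrm F}^2\lesssim(\kappa L)^2$. The second term on the right of
\eqref{eq:split} thus has expected norm at most
\begin{equation*}
\frac1{v_n}\Bigl(\sum_{m=1}^{m_n}\mE\|W_m\|_{\mathrm F}^2\Bigr)^{1/2}
\lesssim\frac{\kappa L\sqrt{n/L}}{\kappa n}=\sqrt{L/n}\le\delta.
\end{equation*}
Adding the two bounds proves the theorem for both estimators.\qed

\end{document}
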